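# Exact Confidence Regions with Optimal Exclusion Rates for the Center of Symmetric Distributions without Moments

Claude

*Autonomous unpublished manuscript*

## Abstract

Sign-flip resampling gives exact confidence regions for the center of any symmetric distribution. However, the known guarantees on what these regions exclude in high dimensions rely on moments or on special structure. We ask how close to the center a false candidate can be, and still be excluded with high probability, if symmetry is the only assumption. We show that the Gaussian answer persists. We construct an exact, data-driven region of level $1-p$ which excludes, with probability $1-\delta$, any given candidate at squared distance of order $(F\sqrt t+\sigma^2t)/n$, where $t=\log(e/(p\delta))\lesssim n$. Here $F$ is a quantile of the inner product of two noise vectors, and $\sigma$ is a quantile of the noise in the direction of the candidate. The bound is dimension-free and needs no moments, density or ellipticity. The test runs in time polynomial in $n$, the dimension, the number of resamples and $1/\delta$. Up to constants, the rate cannot be improved even for Gaussian data with any known covariance.

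## 1 Introduction

A confidence region should cover the true parameter and exclude the false ones. For the center of a symmetric distribution, coverage can be achieved exactly by resampling signs (Hartigan, 1969; Csáji et al., 2015). Tamás et al. (2024) combined this idea with robust estimators in their *resampled median-of-means* (RMM) method. In higher dimensions they proved that RMM excludes false candidates at the subgaussian estimation rate, provided that the covariance exists.

Their two guarantees have different scopes, since coverage needs only symmetry, whereas exclusion needs moments. This is inherent in averaging over a few blocks: a block mean of multivariate Cauchy vectors is distributed as a single observation. Moreover, excluding a given candidate is a testing problem. For standard Gaussian noise in $\mathbb R^q$, testing is possible at distance $q^{1/4}/\sqrt n$, far below the estimation error $q^{1/2}/\sqrt n$ (Baraud, 2002; Ingster and Suslina, 2003). We therefore ask: *does symmetry, which alone makes the region exact, also suffice to exclude false candidates at the Gaussian testing rate?*

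The closest results that we know of assume more.

- Blanchard and Fermanian (2021) obtain dimension-free testing rates with unknown covariance for Gaussian or bounded data.
- Kim and Ramdas (2024) give a test whose level is valid under symmetry alone. Its power is shown to be rate-optimal at fixed error probabilities and under moment conditions.
- The spatial sign test of Wang et al. (2015) handles heavy tails, with an asymptotic theory for elliptical distributions.
- Li et al. (2023) study heavy-tailed change point testing for independent coordinates with some finite moment.

Symmetry has also been exploited for estimation, on the line by Gupta et al. (2023), and for product and elliptical distributions by Novikov et al. (2023).

In this paper we answer the question affirmatively, for every centrally symmetric distribution and with the optimal dependence on both error probabilities. We keep the ranking scheme of RMM and replace its reference variables with ones based on the phase of an empirical characteristic function.

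## 2 Excluding False Candidates

We observe $Y_1,\dots,Y_n\in\mathbb R^q$ and assume the following.

**A1.** *$Y_1,\dots,Y_n$ are i.i.d.*

**A2.** *$W\doteq Y_1-\mu$ has the same distribution as $-W$, for some $\mu\in\mathbb R^q$.*

For a candidate $\theta$ we write $d\doteq\mu-\theta$, $\Delta\doteq\|d\|$ and $X_i\doteq Y_i-\theta$.

Suppose for a moment that $W$ has a covariance $\Sigma$ with largest eigenvalue $\lambda^*$. By Theorem 5.2 of Tamás et al. (2024), RMM with $m-1$ resamples and a subgaussian estimator rejects $\theta$ with probability $1-\delta$ if, up to constants, $n\gtrsim\log(m/\delta)$ and

$$\Delta^2\gtrsim\frac{\operatorname{Tr}(\Sigma)+\lambda^*\log(m/\delta)}{n}.\tag{1}$$

We measure the noise by quantiles instead. Fix $\varepsilon\doteq10^{-8}$, a value that we did not try to optimize. Let $W'$ be an independent copy of $W$, and for $\theta\ne\mu$ define

$$F\doteq\min\{x\ge0:\mathbb P(|\langle W,W'\rangle|>x)\le\varepsilon\},\qquad \sigma\doteq\min\{x\ge0:\mathbb P(|\langle d,W\rangle|>\Delta x)\le\varepsilon\}.$$

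Both are finite for every distribution. The exponent in our bound is

$$T\doteq\min\Big\{\frac{n^2\Delta^4}{F^2},\ \frac{n\Delta^2}{\sigma^2},\ n\Big\},\tag{2}$$

where division by zero gives $+\infty$.

To compare these scales with moments, take any event $E$ with $\mathbb P(E)\ge1-\varepsilon/4$ for which $\Sigma_E\doteq\mathbb E[WW^{\mathrm T}\mathbb I_E]$ exists. Markov's inequality gives

$$F^2\le\frac2\varepsilon\|\Sigma_E\|_{\mathrm F}^2,\qquad\sigma^2\le\frac2\varepsilon\lambda_{\max}(\Sigma_E),\tag{3}$$

where $\|\cdot\|_{\mathrm F}$ is the Frobenius norm. For example, $F\lesssim\sqrt q$ and $\sigma\lesssim1$ for the standard multivariate Cauchy distribution. The same holds for a standard Gaussian of which a fraction $\varepsilon/4$ is replaced by an arbitrary symmetric distribution.

Throughout, $c$ and $C$ denote positive absolute constants that may change from line to line.

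## 3 Resampled Phase Test

Let $N\doteq\lfloor n/8\rfloor$ and $L\doteq\varepsilon\sqrt N$, and let $I_1,\dots,I_8$ be consecutive blocks of $N$ indices. We learn an odd function from seven blocks and average it over the eighth, following the sample splitting of Kim and Ramdas (2024).

By A2, $\varphi(z)\doteq\mathbb E e^{\mathrm i\langle W,z\rangle}$ is real. Hence the phase of $\mathbb Ee^{\mathrm i\langle X_1,z\rangle}=e^{\mathrm i\langle d,z\rangle}\varphi(z)$ reveals $\langle d,z\rangle$ for small $z$, whatever the tails are. This observation is classical (Feuerverger and Mureika, 1977; Delaigle and Hall, 2016). We use it to learn the map $x\mapsto\langle d,x\rangle$, whose value at a new observation is symmetric about $\Delta^2$.

Two further devices are needed. First, we screen out observations with a large $\langle d,W\rangle$. The screening is applied to differences of observations, which are free of $d$, so it nearly preserves symmetry. Second, we weight the training averages with *biased signs* $w_i\in\{\pm1\}$, which are i.i.d. with $\mathbb P(w_i=1)=3/4$. Redrawing them gives the learner another chance on an atypical sample.

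Let $\operatorname{quant}(u_1,\dots,u_N)$ be the least $x\ge0$ such that at most $4\varepsilon N$ of the $|u_i|$ exceed $x$. Let $\operatorname{clip}$ be the projection onto $[-1,1]$, and define

$$\widehat\varphi_g(z)\doteq\frac2N\sum_{i\in I_g}w_ie^{\mathrm i\langle X_i,z\rangle},\qquad\Lambda(u)\doteq\min\{1,\max\{0,4u-2\}\},$$

$$H(z)\doteq\frac{|z|^2}4\operatorname{clip}\big(L\sin(2\arg z)\big),\qquad H(0)\doteq0.$$

---

**Algorithm 1: Phase Score**

**Inputs:** $X_i$ and biased signs $w_i$ for $i\in I_1\cup\dots\cup I_7$

1. Let $\kappa\doteq\operatorname{quant}(\langle X_i,X_{N+i}\rangle:i\in I_1)$. If $\kappa=0$, return $h\equiv0$.
2. Let $\rho\doteq\operatorname{quant}(\kappa\operatorname{Im}\widehat\varphi_3(X_i/\kappa):i\in I_4)$ and $\tau\doteq\varepsilon^{-2}(\kappa+\sqrt N\rho)$.
3. Let $\chi(y)\doteq\mathbb I\big(\operatorname{Re}\widehat\varphi_5(y/\tau)\ge\tfrac12\text{ and }|\operatorname{Im}\widehat\varphi_5(y/\tau)|\le1/L\big)$.
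4. Let $\omega(x)\doteq\Lambda\big(\frac2N\sum_{i\in I_6}w_i\chi(x-X_i)\big)$.
5. Let $\zeta(x)\doteq\frac2N\sum_{j\in I_7}w_j\omega(X_j)e^{\mathrm i\langle x,X_j\rangle/\tau}$.
6. Return the function $h(x)\doteq H(\zeta(x))$.

---

The function $\chi$ is even. Since $|\zeta|\le2$, $\zeta(-x)=\overline{\zeta(x)}$ and $H(\bar z)=-H(z)$, the score $h$ is odd and $|h|\le1$.

---

**Algorithm 2: Resampled Phase Test (for $\mu=\theta$)**

**Inputs:** the sample, significance level $p=r/m$ with integers $1\le r<m$, number of draws $M\ge1$

1. Independently generate biased sign vectors $w^1,\dots,w^M$, Rademacher signs $\alpha_{i,j}$ for $i\le n$ and $1\le j<m$, and a uniform permutation $\pi$ of $\{0,\dots,m-1\}$. Set $\alpha_{i,0}\doteq1$.
2. For $0\le j<m$ and $k\le M$, let $h_{j,k}$ be the output of Algorithm 1 on $(\alpha_{i,j}X_i)_i$ and $w^k$.
3. Compute the reference variables (set to zero if $N=0$)
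$$S_j(\theta)\doteq\max_{k\le M}\Big\{\frac1{\sqrt N}\sum_{i\in I_8}h_{j,k}(\alpha_{i,j}X_i)-2\sqrt{\log k}\Big\}.$$
4. Let $\mathcal R(\theta)$ be the increasing rank of $S_0(\theta)$ among $S_0(\theta),\dots,S_{m-1}(\theta)$, with ties broken by $\pi$.
5. Reject if and only if $\mathcal R(\theta)>m-r$.

---

The confidence region is $\Theta_n\doteq\{\theta:\mathcal R(\theta)\le m-r\}$. The test uses only the inner products of the $X_i$. It takes $\mathcal O(n^2q+mMn^3)$ arithmetic operations and evaluations of elementary functions.

**Theorem 3.1.** *Under A1 and A2, $\mathbb P(\mu\in\Theta_n)=1-p$.*

*Proof.* This is the exchangeability argument used by Tamás et al. (2024). For $\theta=\mu$, write $X_i=s_iV_i$, where the $V_i$ are i.i.d. copies of $W$ and the $s_i$ are independent Rademacher signs. Given $V$ and the biased signs, the $m$ samples $(\alpha_{i,j}s_iV_i)_i$ are i.i.d. Hence $\mathcal R(\mu)$ is uniform on $\{1,\dots,m\}$. □

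Our main result holds under the same two assumptions.

**Theorem 3.2.** *Under A1 and A2, for every $\theta\ne\mu$,*

$$\mathbb P(\theta\in\Theta_n)\le\frac CM+\frac Cp\,e^{-cT}.\tag{4}$$

*Consequently, for $\delta\in(0,1)$ and $t\doteq\log(e/(p\delta))$, we have $\mathbb P(\theta\in\Theta_n)\le\delta$ whenever $M\ge C/\delta$, $n\ge Ct$ and*

$$\Delta^2\ge C\,\frac{F\sqrt t+\sigma^2t}{n}.\tag{5}$$

The test does not know $F$ or $\sigma$. The parameter $M$ is only a computational budget: one test satisfies the guarantee for all $\delta\ge C/M$, and for $M\ge e^n$ the first term of (4) can be dropped.

For standard Cauchy noise, where (1) does not apply, the right side of (5) has order at most $(\sqrt{qt}+t)/n$. When the covariance exists, (3) and the inequality $2\|\Sigma\|_{\mathrm F}\sqrt t\le\operatorname{Tr}(\Sigma)+\lambda^*t$ show that (5) is never worse than (1), up to constants. It is better by a factor of order $\sqrt q$ for $\Sigma=I$ and fixed $t$.

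The theorem rests on the following proposition, proved in Section 4. We write $\mathbb P'$ and $\mathbb E'$ for integration over fresh variables only, such as $X=d+W$, with the sample and all signs held fixed.

**Proposition 3.1.** *Assume A1, A2 and $\theta\neq\mu$. There are absolute constants $c_1,C_1>0$ with the following property. Call a score $h$ good if $\sqrt N\,\mathbb E'h(X)\ge c_1\sqrt T-C_1$. Then for $1\le K\le M$,*

$$\mathbb P(\text{none of }h_{0,1},\dots,h_{0,K}\text{ is good})\le\frac{256}{K+1}+Ce^{-cn}.$$

*Proof of Theorem 3.2.* By enlarging $C$ we may assume $n\ge8$ and $c_1\sqrt T\ge2C_1$. Put $u\doteq c_1\sqrt T/8$, so that a good score has $\sqrt N\,\mathbb E'h(X)\ge4u$.

For $j\ge1$, the sample $(\alpha_{i,j}X_i)_i$ is i.i.d. and symmetric about zero. Its scores are odd, bounded by one and independent of its eighth block. Hoeffding's inequality gives

$$\mathbb P(S_j(\theta)\ge u)\le\sum_{k\ge1}e^{-(u+2\sqrt{\log k})^2/2}\le e^{-u^2/2}\sum_{k\ge1}k^{-2}\le2e^{-u^2/2}.\tag{6}$$

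Let $K\doteq\min\{M,\lfloor e^{u^2}\rfloor\}$. If there is a good score among the first $K$, take the first one. Its penalty is at most $2u$, and it is independent of the eighth block. By Hoeffding's inequality, its normalized sum is below $3u$ with conditional probability at most $e^{-u^2/2}$. Thus

$$\mathbb P(S_0(\theta)<u)\le\frac{256}M+256e^{-u^2}+Ce^{-cn}+e^{-u^2/2}.$$

If $S_0(\theta)\ge u$ and $\theta$ is accepted, then at least $r$ other reference variables are at least $u$. By (6) and Markov's inequality, this has probability at most $2e^{-u^2/2}/p$. Since $T\le n$, we obtain (4). The second claim follows from (2). □

## 4 Analysis of the Score

We study one run of Algorithm 1, and we may assume that $N$ exceeds an absolute constant. Write $X_i=d+s_iV_i$, where the $V_i$ are i.i.d. copies of $W$ and the $s_i$ are independent Rademacher signs. Let $\xi_i\doteq w_is_i$. The pairs $(s_i,\xi_i)$ are i.i.d. and independent of $V$. They have Rademacher marginals, and $\mathbb Es_i\xi_i=1/2$. Moreover,

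$$\widehat\varphi_g(z)=e^{\mathrm i\langle d,z\rangle}\big(A_g(z)+\mathrm iB_g(z)\big),\tag{7}$$

$$A_g(z)\doteq\frac2N\sum_{i\in I_g}w_i\cos\langle V_i,z\rangle,\qquad B_g(z)\doteq\frac2N\sum_{i\in I_g}\xi_i\sin\langle V_i,z\rangle.$$

Let $W,W'$ be fresh noise vectors, $X=d+W$ and $X'=d+W'$. Let $U$ be a fresh vector drawn uniformly from the list $(\pm V_j:j\in I_7)$. Define

$$a(y)\doteq\frac{\langle d,y\rangle}\tau,\qquad\beta\doteq\frac{\Delta^2}\tau,\qquad\psi(u)\doteq\mathbb E'\chi(u-W),\qquad\widehat\psi(u)\doteq\frac2N\sum_{i\in I_6}w_i\chi(u-s_iV_i).$$

Then $\psi$ is even and $\omega(d+u)=\Lambda(\widehat\psi(u))$. For $j\in I_7$ let

$$e_j\doteq\frac{\omega(d+V_j)+\omega(d-V_j)}2,\qquad o_j\doteq\frac{\omega(d+V_j)-\omega(d-V_j)}2,\qquad b_j\doteq\mathbb I(e_j>0)\sin a(V_j).$$

Thus $\omega(X_j)=e_j+s_jo_j$ and $|o_j|\le e_j\le1$.

We show that the score is good on the intersection of a *typical* event, which fails with exponentially small probability, and a *lucky* event, which redrawing $w$ can bring about. If $\kappa=0$, the conditions below that are undefined are regarded as satisfied.

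**The typical event $\mathcal T$** consists of five conditions.

- **(T1)** For each of the two quantiles in Algorithm 1, the empirical distribution function of the $N$ absolute values is uniformly within $\varepsilon$ of the true one. For $\rho$, the true one is conditional on blocks 1–3.
- **(T2)** The events $|A_3-\varphi|(X/\kappa)>1/20$ and $|A_5-\varphi|((U-W)/\tau)>1/20$ each have $\mathbb P'$-probability at most $\varepsilon$.
- **(T3)** The probabilities $\mathbb P'(|a(U)|>\varepsilon/\sqrt N)$ and $\mathbb P'(|\langle U,W\rangle|>\varepsilon\tau)$ exceed their counterparts with $W'$ in place of $U$ by at most $\varepsilon$.
- **(T4)** $|\widehat\psi(u)-\psi(u)|\le1/10$ for all $u=\pm V_j$, $j\in I_7$.
- **(T5)** $\frac2N\sum_{j\in I_7}w_j\ge3/4$.

We claim that

$$\mathbb P(\mathcal T^c)\le Ce^{-cN}.\tag{8}$$

An empirical distribution function of $N$ i.i.d. variables deviates from the true one by more than $\varepsilon$ with probability at most $2e^{-2N\varepsilon^2}$ (Massart, 1990). This handles (T1). Each remaining condition concerns an average over a single block. Given the other blocks and the evaluation point, its terms are bounded and i.i.d., so Hoeffding's inequality applies. For (T2) we then use Markov's inequality, and for (T4) a union bound over the $2N$ points.

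**The lucky event $\mathcal L$** is the intersection of

$$\begin{aligned}
\mathcal L_3:&\quad\mathbb E'B_3(X/\kappa)^2\le16/N,\\
\mathcal L_5:&\quad\mathbb E'B_5((U-W)/\tau)^2\le16/N,\\
\mathcal L_6:&\quad\mathbb E'\big(\widehat\psi(U)-\widehat\psi(-U)\big)^2\le16/N,\\
\mathcal L_7:&\quad\mathbb E'\Big(\frac2N\sum_{j\in I_7}\xi_je_j\sin\frac{\langle W+d,V_j\rangle}\tau\Big)^2\le\frac{16}N\quad\text{and}\\
&\quad\mathbb E'\Big(\frac2N\sum_{j\in I_7}\xi_je_jb_j\cos\frac{\langle W,V_j\rangle}\tau\Big)^2\le\frac{16}{N^2}\sum_{j\in I_7}b_j^2.
\end{aligned}$$

The first lemma shows that no set of samples can avoid this event.

**Lemma 4.1.** *If $D$ is an event determined by the $(V_i,s_i)$ of the first seven blocks, then $\mathbb P(D\cap\mathcal L)\ge\mathbb P(D)^2/256$.*

*Proof.* For nonnegative functions $f,k$ on $\{\pm1\}^N$ we have

$$\mathbb E\big[f(s)^2k(\xi)^2\big]\ge(\mathbb Ef(s))^2\,(\mathbb Ek(\xi))^2.\tag{9}$$

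This is a case of the reverse hypercontractive inequality of Borell (1982); see also Mossel et al. (2006), and Liu et al. (2020) for its use in converse bounds for testing. For one coordinate, write $f=f_0+f_1s$ and $k=k_0+k_1\xi$. The left side equals $f_0^2k_0^2+(f_0k_1+f_1k_0)^2+f_1^2k_1^2$, which is at least $f_0^2k_0^2$. Integrating out the coordinates one at a time gives (9).

Let $\mathcal F_g$ be generated by all the $V_i$ and by the $(s_i,w_i)$ of the blocks before $I_g$. Since $\chi$ is even,

$$\widehat\psi(u)-\widehat\psi(-u)=\frac2N\sum_{i\in I_6}\xi_i\big(\chi(u-V_i)-\chi(u+V_i)\big).$$

Hence every sum in $\mathcal L_g$ is a Rademacher sum in $(\xi_i)_{i\in I_g}$ with $\mathcal F_g$-measurable coefficients. The conditional expectation of each left side is at most a quarter of the corresponding right side. Markov's inequality gives $\mathbb P(\mathcal L_g\mid\mathcal F_g)\ge1/2$. For $g=1,2,4$, let $\mathcal L_g$ be the sure event.

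Let $D_g$ be the conditional probability of $D$ given $V$ and the $s_i$ of the first $g$ blocks. Applying (9) conditionally on $\mathcal F_g$ gives

$$\mathbb E\big[D_g^2\,\mathbb I_{\mathcal L_g}\mid\mathcal F_g\big]\ge D_{g-1}^2\,\mathbb P(\mathcal L_g\mid\mathcal F_g)^2.$$

We have $D_7=\mathbb I_D$, and the lucky events of earlier blocks are $\mathcal F_g$-measurable. Using this inequality for $g=7,\dots,1$ yields $\mathbb P(D\cap\mathcal L)\ge4^{-4}\,\mathbb ED_0^2\ge\mathbb P(D)^2/256$. □

**Lemma 4.2.** *For suitable absolute constants $c_1,C_1$, the score is good on $\mathcal T\cap\mathcal L$.*

*Proof.* We say that a property holds *up to $x$* if it fails with $\mathbb P'$-probability at most $x$. We use repeatedly that if a symmetric real variable lies in an interval with probability greater than $1/2$, then so does its center.

*Step 1: the scale.* Let $\Gamma\doteq\Delta^2+\Delta\sigma$. Then $|\langle d,X\rangle|\le\Gamma$ up to $\varepsilon$, and $|\langle X,X'\rangle|\le F+2\Gamma$ up to $3\varepsilon$. By (T1),

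$$\kappa\le F+2\Gamma,\qquad|\langle X,X'\rangle|\le\kappa\ \text{ up to }5\varepsilon.\tag{10}$$

Call $x$ regular if $\mathbb P'(|\langle x,X'\rangle|>\kappa)\le1/8$. Then $X$ is regular up to $40\varepsilon$. For regular $x$ we have $|\langle d,x\rangle|\le\kappa$, because $\langle x,X'\rangle$ is symmetric about $\langle d,x\rangle$. As $\langle d,X\rangle$ is symmetric about $\Delta^2$, it follows that $\kappa\ge\Delta^2>0$. For regular $x$ we also have

$$\varphi(x/\kappa)\cos\frac{\langle d,x\rangle}\kappa=\mathbb E'\cos\frac{\langle x,X'\rangle}\kappa\ge\frac78\cos1-\frac18>0.3.$$

Thus $\varphi(x/\kappa)>0.3$. By (T2), $X$ is regular and $A_3(X/\kappa)\ge1/4$ up to $41\varepsilon$.

Let $\eta\doteq4\kappa/\sqrt{\varepsilon N}$. By $\mathcal L_3$, $\kappa|B_3(X/\kappa)|\le\eta$ up to $\varepsilon$. Now use (7), the bound $|A_3|\le2$, and $|\sin v|\ge4|v|/5$ for $|v|\le1$. They give

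$$\tfrac15|\langle d,X\rangle|-\eta\le\kappa\,|\operatorname{Im}\widehat\varphi_3(X/\kappa)|\le2\Gamma+\eta,$$

where the left inequality holds up to $42\varepsilon$ and the right one up to $2\varepsilon$. By (T1), $\rho\le2\Gamma+\eta$. Therefore

$$\tau\le C\big(F+\sqrt N\,\Gamma\big).\tag{11}$$

Again by (T1), $|\langle d,X\rangle|\le5(\rho+\eta)\le\varepsilon\tau/\sqrt N$ up to $47\varepsilon$. Since $a(X)=\beta+a(W)$ and $W$ is symmetric, we get the first two statements of

$$\beta\le\frac\varepsilon{\sqrt N},\qquad|a(W)|\le\frac\varepsilon{\sqrt N}\ \text{ up to }94\varepsilon,\qquad|\langle W,W'\rangle|\le\varepsilon\tau\ \text{ up to }20\varepsilon.\tag{12}$$

The third follows from (10), from $\kappa\le\varepsilon\tau$, and from the identity

$$4\langle W,W'\rangle=\sum_{s,s'=\pm1}ss'\langle d+sW,d+s'W'\rangle.$$

By (T3),

$$|a(U)|\le\frac\varepsilon{\sqrt N}\ \text{ up to }95\varepsilon,\qquad|\langle U,W\rangle|\le\varepsilon\tau\ \text{ up to }21\varepsilon.\tag{13}$$

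*Step 2: the screening.* We show that the weights are mostly one, nearly symmetric, and remove the large projections on $d$:

$$\omega(d+U)=1\ \text{ up to }3500\varepsilon,\qquad\sum_{j\in I_7}o_j^2\le64,\qquad\sum_{j\in I_7}b_j^2\le C.\tag{14}$$

Let $y\doteq U-W$. By (12) and (13), $|\langle y,W'\rangle|\le2\varepsilon\tau$ up to $41\varepsilon$. Hence $\mathbb E'[1-\varphi(y/\tau)]\le2\varepsilon^2+82\varepsilon\le83\varepsilon$, and so $\varphi(y/\tau)\ge3/4$ up to $332\varepsilon$. Adding the exceptions from (T2), $\mathcal L_5$, (12) and (13), the bounds

$$A_5(y/\tau)\ge0.7,\qquad|B_5(y/\tau)|\le\frac4{\sqrt{\varepsilon N}},\qquad|a(y)|\le\frac{2\varepsilon}{\sqrt N}$$

hold simultaneously up to $523\varepsilon$. By (7) and $|A_5|,|B_5|\le2$, they imply $\chi(y)=1$. Thus $\mathbb E'[1-\psi(U)]\le523\varepsilon$, so $\psi(U)\ge0.85$ up to $3500\varepsilon$. In that case (T4) gives $\omega(d+U)=1$, which is the first claim.

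The second claim follows from $\mathcal L_6$, since $|o_j|\le2|\widehat\psi(V_j)-\widehat\psi(-V_j)|$.

For the third, (7) gives

$$B_5(y/\tau)=\cos a(y)\operatorname{Im}\widehat\varphi_5(y/\tau)-\sin a(y)\operatorname{Re}\widehat\varphi_5(y/\tau).$$

So $\chi(y)=1$ implies $|\sin a(y)|\le2|B_5(y/\tau)|+2/L$. By $\mathcal L_5$,

$$\mathbb E'\big[\chi(y)\sin^2a(y)\big]\le C/N.\tag{15}$$

Suppose that $e_j>0$, and let $u=\pm V_j$. By (T4) and the evenness of $\psi$, we have $\psi(u)>0.4$. By (12), with $\mathbb P'$-probability at least $0.3$ both $\chi(u-W)=1$ and $|a(W)|\le\varepsilon/\sqrt N$ hold. As $|\sin a(u)|\le|\sin a(u-W)|+|a(W)|$, we get

$$0.3\,b_j^2\le2\,\mathbb E'\big[\chi(u-W)\sin^2a(u-W)\big]+2\varepsilon^2/N.$$

This also holds when $e_j=0$. Averaging over $j$ and the sign of $u$, and using (15), proves the third claim.

*Step 3: reflecting the noise.* Put $a_j\doteq a(V_j)$ and $\gamma_j\doteq\langle W,V_j\rangle/\tau$. From now on, sums run over $I_7$. Direct substitution gives

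$$\zeta(W\pm d)=e^{\mathrm i(a(W)\pm\beta)}Z_\pm,\qquad Z_\pm=A_\pm+\mathrm iB_\pm,$$

$$A_\pm\doteq\frac2N\sum_jw_j\omega(X_j)\cos(\gamma_j\pm a_j),\qquad B_\pm\doteq\frac2N\sum_j(\xi_je_j+w_jo_j)\sin(\gamma_j\pm a_j).$$

Terms with $e_j=0$ vanish, so the addition formulas give

$$|A_+-A_-|\le\frac4N\sum_j|b_j|,\qquad B_+-B_-=\frac4N\sum_j(\xi_je_j+w_jo_j)\,b_j\cos\gamma_j.$$

We bound the sums containing $\xi_j$ by $\mathcal L_7$, and the others by the Cauchy–Schwarz inequality. With (14), and with $\|\cdot\|_2$ the norm of $L^2(\mathbb P')$, this yields

$$|A_+-A_-|\le\frac C{\sqrt N},\qquad\|B_+-B_-\|_2\le\frac CN,\qquad\|B_+\|_2\le\frac{20}{\sqrt N}.\tag{16}$$

For $|z|\le|z'|\le2$, changing first the modulus and then the argument gives

$$|H(z)-H(z')|\le|z-z'|+\frac{L|z|^2}2\,|\sin(\arg z-\arg z')|\le|z-z'|+\frac L2\,|\operatorname{Im}(z\overline{z'})|.$$

The last bound is symmetric in $z,z'$ and invariant under a common rotation. Furthermore,

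$$|\operatorname{Im}(Z_+\overline{Z_-})|\le|B_+||A_+-A_-|+2|B_+-B_-|,$$

whose expectation is at most $C/N$ by (16). Hence replacing $Z_-$ by $Z_+$ changes $\mathbb E'h(W-d)$ by at most $C/\sqrt N$. Since $h$ is odd and $W$ is symmetric,

$$2\,\mathbb E'h(X)=\mathbb E'\big[h(W+d)-h(W-d)\big]\ge\mathbb E'J-\frac C{\sqrt N},\tag{17}$$

where $J\doteq H(e^{\mathrm i(a(W)+\beta)}Z_+)-H(e^{\mathrm i(a(W)-\beta)}Z_+)$.

*Step 4: the drift.* We always have $|J|\le4L\beta$. By (T5), $A_+\ge3/4-2R$, where

$$R\doteq\frac1N\sum_j\big[(1-\omega(X_j))+(1-\cos(\gamma_j+a_j))\big].$$

By (14), $\omega(X_j)\ne1$ for at most a fraction $7000\varepsilon$ of the indices. By (13), the cosine terms contribute at most $2\varepsilon^2+2\cdot116\varepsilon$ in expectation. Thus $\mathbb E'R\le7233\varepsilon$. Markov's inequality, (16) and (12) show that

$$A_+\ge\frac12,\qquad|B_+|\le\frac{20}{\sqrt{\varepsilon N}},\qquad|a(W)|\le\frac\varepsilon{\sqrt N}$$

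hold simultaneously up to $58000\varepsilon<10^{-3}$.

When they hold, the angle $\vartheta\doteq a(W)+\arg Z_+$ satisfies $|\vartheta|+\beta\le(40/\sqrt\varepsilon+2\varepsilon)/\sqrt N$. Then $2L(|\vartheta|+\beta)<1$, so neither term of $J$ is clipped. As $N$ is large, $\cos2\vartheta\ge1/2$ and $\sin2\beta\ge\beta$. Therefore

$$J=\frac{|Z_+|^2}4\cdot2L\cos2\vartheta\,\sin2\beta\ge\frac{L\beta}{16}.$$

It follows that $\mathbb E'J\ge(0.999/16-0.004)L\beta\ge L\beta/20$. By (17) and (11),

$$\sqrt N\,\mathbb E'h(X)\ge\frac{c\,N\Delta^2}{F+\sqrt N\Delta\sigma+\sqrt N\Delta^2}-C\ge c_1\sqrt T-C_1.\qquad\square$$

*Proof of Proposition 3.1.* Let $Q$ be the conditional probability that one run is good, given the $(V_i,s_i)$ of the first seven blocks. For $v\in[0,1]$ let $D\doteq\{Q\le v\}$. By Lemmas 4.1 and 4.2 and by (8),

$$v\,\mathbb P(D)\ge\mathbb P(D\cap\mathcal T\cap\mathcal L)\ge\frac{\mathbb P(D)^2}{256}-Ce^{-cN}.$$

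Solving this quadratic inequality gives $\mathbb P(Q\le v)\le256v+Ce^{-cn}$. The runs are conditionally independent, so the probability that none of the first $K$ is good equals

$$\mathbb E(1-Q)^K=\int_0^1K(1-v)^{K-1}\,\mathbb P(Q\le v)\,dv\le\frac{256}{K+1}+Ce^{-cn}.\qquad\square$$

## 5 Optimality

The matching lower bound follows from the classical mixture method (Baraud, 2002; Ingster and Suslina, 2003). Blanchard and Fermanian (2021) give a version for general covariances at fixed error probabilities. We include a proof in order to track both $p$ and $\delta$.

**Theorem 5.1.** *Let $\Sigma\ne0$ be a covariance matrix, $\Delta>0$ and $T_\Sigma\doteq\min\{n^2\Delta^4/\|\Sigma\|_{\mathrm F}^2,\ n\Delta^2/\lambda^*\}$. Consider any test that rejects with probability at most $p\le1/2$ under $\mathcal N(\theta,\Sigma)$. There is a $\mu$ with $\|\mu-\theta\|=\Delta$ such that, under $\mathcal N(\mu,\Sigma)$, the test accepts with probability at least*

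$$\max\Big\{\tfrac14e^{-T_\Sigma},\ 1-\sqrt{p\,e^{T_\Sigma}}\Big\}.$$

*Proof.* Let $(\lambda_j,v_j)$ be the orthonormal eigenpairs of $\Sigma$ with $\lambda_j>0$. First draw $d=\sum_j\pm(\Delta\lambda_j/\|\Sigma\|_{\mathrm F})v_j$ with independent fair signs, so that $\|d\|=\Delta$. The likelihood ratio of this mixture is

$$\ell=\prod_je^{-u_j^2/2}\cosh(u_jG_j),\qquad u_j^2\doteq n\Delta^2\lambda_j/\|\Sigma\|_{\mathrm F}^2,$$

where the $G_j$ are i.i.d. standard normal under the null. Put $x\doteq\sum_ju_j^4=n^2\Delta^4/\|\Sigma\|_{\mathrm F}^2$. Then $\mathbb E_0\ell^2=\prod_j\cosh(u_j^2)\le e^{x/2}$. Also $-\mathbb E_0\log\ell\le x/4$, because $\log\cosh z\ge z^2/2-z^4/12$.

Alternatively, take $d$ of length $\Delta$ along a top eigenvector. Then $\mathbb E_0\ell^2=e^{n\Delta^2/\lambda^*}$ and $-\mathbb E_0\log\ell=n\Delta^2/(2\lambda^*)$.

One of the two choices therefore has $\mathbb E_0\ell^2\le e^{T_\Sigma}$ and $-\mathbb E_0\log\ell\le T_\Sigma/2$. Let $\gamma$ be the acceptance probability under it. The Cauchy–Schwarz inequality gives $1-\gamma\le\sqrt{pe^{T_\Sigma}}$. Data processing for the Kullback–Leibler divergence gives $T_\Sigma/2\ge\frac12\log(1/\gamma)-\log2$. Finally, some component of the mixture is accepted with probability at least $\gamma$. □

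Thus exclusion with probability $1-\delta\ge1/2$ in every direction requires $T_\Sigma\ge\frac12\log(1/(16p\delta))$. By (3), Gaussian data have $F\lesssim\|\Sigma\|_{\mathrm F}$ and $\sigma^2\lesssim\lambda^*$. Hence, for $p\le1/2$ and $\delta\le1/16$, condition (5) is optimal up to a constant, in the worst direction, for every $\Sigma$.

The term $n$ in (2) is also needed for any test that has level $p\le 1/2$ under all symmetric distributions. Let $W=0$ with probability $1-\varepsilon$, and let $W\sim\mathcal N(0,b^2I)$ otherwise. Then $F=\sigma=0$. With probability $\varepsilon^n$ all observations come from the Gaussian component. As $b\to\infty$, the total variation distance between such samples centered at $\mu$ and at $\theta$ tends to zero. So the acceptance probability is at least $\varepsilon^n/3$ for large $b$.

## 6 Conclusions

We showed that central symmetry alone yields both exact coverage and the exclusion of false candidates at the Gaussian testing rate. The result holds in any dimension and down to exponentially small error probabilities. Two quantiles of the noise take the place of the Frobenius and operator norms of the covariance, and neither has to be known.

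As in the multivariate result of Tamás et al. (2024), the guarantee concerns each fixed candidate and does not bound the diameter of the region. Our constants are far too large for practical use, and we report no experiments. It remains open whether the same rate can be reached without moments in time polynomial in $\log(1/\delta)$.
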